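# Quasi-invariance of Matérn priors along streamlines with application to *a posteriori* breakthrough risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a groundwater benchmark for rare event estimation, the probability of early contaminant breakthrough is conditioned on measurements of the water table. We ask what happens to this risk as the measurements become complete. Multiplying the diffusivity by a function of the stream function leaves the water table unchanged, but a nonconstant smooth factor almost surely gives a displacement outside the Cameron–Martin space. We prove that Matérn priors of every finite smoothness are nevertheless quasi-invariant under these transformations, provided the factor is constant near the impermeable sides. The reason is that they act as rotations at high frequencies. Consequently, the breakthrough time has a positive conditional density on all of $(0,\infty)$, even given the exact water table, the total discharge, and the diffusivity outside an arbitrarily thin stream tube. In contrast, under every finite Karhunen–Loève truncation, and under the untruncated Gaussian covariance, the water table almost surely determines the diffusivity, and the risk tends to zero or one.

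## 1. Introduction

Risk assessment often uses measurements of one quantity to predict another. Cui, Dolgov and Scheichl [5] apply deep importance sampling to a problem of this kind. An aquifer has a lognormal diffusivity $\kappa$, its water table is observed on a grid, and the risk is the posterior probability that a particle crosses the aquifer before a given time. Their experiments show that the data can change this risk substantially. It is natural to ask whether sufficiently many such data would decide the event.

One obstruction is elementary. Multiplying $\kappa$ by a constant changes the travel time but not the water table. This ambiguity is removed by measuring the total discharge. A much larger one is classical [11, 13]: $\kappa$ may be multiplied by any positive function that is constant along streamlines.

Whether the larger ambiguity survives in the Bayesian problem is less clear. An infinite-dimensional Gaussian prior is carried by a thin set of functions, which may contain only one member of each family of indistinguishable fields. We show that this happens for the Gaussian covariance. For a Matérn covariance of finite smoothness $\nu$, the displacements between such fields lie outside the Cameron–Martin space (Proposition 3.6). A fixed shift of that kind would make the prior singular, which suggests the same outcome.

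We prove the opposite for every $0<\nu<\infty$: smooth rescalings of the interior streamlines preserve the null sets of the prior (Theorem 3.1). The limiting posterior is therefore supported on the entire family of indistinguishable fields, and any finite collection of breakthrough times has a positive joint density (Theorem 4.1). This uncertainty is lost under every finite Karhunen–Loève (KL) truncation, however much prior variance it retains. Writing $d$ for the number of KL terms, the limit of the risk is as follows.

| | $d<\infty$ | $d=\infty$ |
|---|---|---|
| $0<\nu<\infty$ | $0$ or $1$ | strictly between $0$ and $1$ |
| $\nu=\infty$ | $0$ or $1$ | $0$ or $1$ |

The table holds whether or not the discharge is observed. All statements concern a true field drawn from the prior in question.

Section 2 describes the model and its large-data limit. Section 3 proves quasi-invariance, and Section 4 applies it to the risk. Sections 5 and 6 treat truncated priors and the Gaussian covariance. Auxiliary estimates are proved in the appendices.

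## 2. Background

Let $D=(0,1)^2$ and $\kappa=e^\theta$, with $\theta$ Hölder continuous on $\bar D$. As in [5, Sections 6.3–6.4], the water table $u=u_\theta$ solves

$$
\nabla\cdot(\kappa\nabla u)=0,\qquad u|_{s_1=0}=1,\quad u|_{s_1=1}=0,\quad \partial_2u|_{s_2\in\{0,1\}}=0 .
$$

The discharge is $Q=\int_D\kappa|\nabla u|^2$. With $\nabla^\perp=(\partial_2,-\partial_1)$, the normalized stream function $\psi=\psi_\theta$ is defined by

$$
\nabla\psi=Q^{-1}\kappa\nabla^\perp u,\qquad \psi|_{s_2=0}=0 . \tag{2.1}
$$

It equals one on $s_2=1$ and satisfies $\nabla\cdot(\kappa^{-1}\nabla\psi)=0$. The next two lemmas collect known facts; see [1, 11, 13].

**Lemma 2.1.** *Let $0<\alpha<1$. For $\theta\in C^\alpha(\bar D)$, the map $(1-u,\psi)$ is a $C^{1+\alpha}$ diffeomorphism of $\bar D$ that preserves each side. The map $\theta\mapsto(u,\psi,Q)$ is real analytic from $C^\alpha$ to $C^{1+\alpha}\times C^{1+\alpha}\times\mathbb R$.*

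*Proof.* Reflect $\kappa$ evenly in the sides of $D$. Then $1-u$ extends to the solution of the periodic cell problem with linear part $s_1$. Schauder theory and the implicit function theorem give regularity and analyticity.

The function $F=1-u+iQ\psi$ solves $F_{\bar z}=\frac{1-\kappa}{1+\kappa}\overline{F_z}$ and differs from $s_1+iQs_2$ by a periodic function. It is thus a proper quasiregular map of degree one, and hence a homeomorphism. Homeomorphic solutions of uniformly elliptic Beltrami equations with Hölder coefficients have everywhere positive Jacobian [2]. The boundary values identify the image of $\bar D$. ∎

A particle released at $(0,\eta)$ with velocity $-\kappa\nabla u$ therefore follows a level curve of $\psi$. It reaches $s_1=1$ after a finite time $\tau_\eta$. The breakthrough time of [5] is $\tau=\tau_{1/2}$.

**Lemma 2.2.** *Two Hölder fields satisfy $u_{\tilde\theta}=u_\theta$ if and only if $\tilde\theta=\theta+f\circ\psi_\theta$ for some $f\in C[0,1]$. In that case*

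$$
\tilde Q=Q\int_0^1e^f,\qquad \tilde\psi=G_f\circ\psi,\qquad \tilde\tau_\eta=e^{-f(\psi(0,\eta))}\tau_\eta,\qquad G_f(c)=\frac{\int_0^ce^f}{\int_0^1e^f}.
$$

*Proof.* If $\tilde\theta$ has this form, then $-\tilde\kappa\nabla u=Q\nabla^\perp\int_0^\psi e^f$. This field is divergence free and tangent to the top and bottom, which gives $u_{\tilde\theta}=u$ and the formulas. Conversely, equal water tables give $\nabla\tilde\psi=(Q/\tilde Q)e^{\tilde\theta-\theta}\nabla\psi$. By Lemma 2.1, $\tilde\psi$ is a $C^1$ function of $\psi$ alone, and its derivative is the factor in this identity. ∎

The prior $\mu_\nu$ is the centred Gaussian law on $C(\bar D)$ with Matérn covariance $\mathsf C$ and correlation length $\ell>0$, so that

$$
\hat{\mathsf C}(\xi)\propto(2\nu/\ell^2+|\xi|^2)^{-\nu-1}.
$$

Its samples lie in $C^t$ for every $t<\nu$, and its Cameron–Martin space is $H^{\nu+1}(D)$. For $\nu=\infty$ we take $\mathsf C(s)=\exp(-|s|^2/2\ell^2)$.

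The data $Y_m$ of [5] are averages of $u$ over squares of side $2/(\sqrt m+1)$, centred on a uniform grid of $m$ points. They carry independent Gaussian errors of fixed variance. A version of Doob's argument [6] identifies their limit.

**Lemma 2.3.** *For any prior carried by Hölder functions and any $\tau_*>0$,*

$$
\mathrm{pr}(\tau<\tau_*\mid Y_m)\to\mathrm{pr}(\tau<\tau_*\mid u)
$$

*in mean square as $m\to\infty$. The same holds with $Q$ added to both conditions.*

*Proof.* Averaging the observations over blocks of side about $m^{-1/4}$ gives an estimator $\hat u_m$ that converges to $u$ in $L^2(D)$ in probability. Let $R(u)$ be the claimed limit. Independence of the errors shows that the left side equals $\mathbb E\{R(u)\mid Y_m\}$. Its mean square distance from $R(u)$ is therefore at most that of $R'(\hat u_m)$, for any bounded continuous $R'$ on $L^2(D)$. Let $m\to\infty$, and use the density of such $R'$ in $L^2$ of the law of $u$. The argument with $Q$ is identical. ∎

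Earlier consistency theorems for the diffusivity [9, 19] use a strictly positive source term, which makes the coefficient identifiable. For underdetermined linear Gaussian problems, the limiting posterior retains uncertainty along a fixed null space [16]. Siahkoohi and Alemohammad [15] study this effect for a groundwater operator by freezing the null space of its linearization. Here the invisible directions depend on the unknown field, and that dependence is what makes the result true.

## 3. Quasi-invariance along streamlines

### 3.1. Problem setup

Let $\mathcal F$ be the set of smooth functions on $[0,1]$ that are constant near each endpoint. For $f\in\mathcal F$, define

$$
\Phi_f(\theta)=\theta+f\circ\psi_\theta .
$$

By Lemma 2.2, this is a bijection of the Hölder functions. Its inverse is $\Phi_{f^-}$, where $f^-=-f\circ G_f^{-1}\in\mathcal F$.

**Theorem 3.1.** *For every $0<\nu<\infty$ and $f\in\mathcal F$, the measures $(\Phi_f)_\sharp\mu_\nu$ and $\mu_\nu$ have the same null sets.*

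We will factor an extension of $\Phi_f$ into a measure-preserving rotation and a nonlinear Cameron–Martin shift. Combining adapted rotations with shifts is an idea from stochastic analysis [7, 18]. Cancellations that give quasi-invariance beyond the reach of Ramer's theorem [12] also occur for dispersive equations [17]. The task here is to find such a structure in the groundwater equation.

Following [3], we realize the prior as the restriction of a stationary field on a large torus $\mathbb T\supset\bar D$. This field is $\theta=\Lambda\omega$, where $\omega$ is real white noise and $\Lambda$ is the Fourier multiplier $\sqrt{\lambda_k}$. Appendix A shows that one can arrange

$$
\lambda_k>0,\qquad \lambda_k=c|k|^{-2\nu-2}\{1+O(|k|^{-1})\}. \tag{3.1}
$$

Denote its law by $\mu$, and put $H_t=H^{\nu+1+t}(\mathbb T)$. The Cameron–Martin space is $H=H_0$, with norm $\|\Lambda^{-1}\cdot\|_2$. Let $r$ be restriction to $D$. Let $E$ be a linear extension operator from $D$ to $\mathbb T$ that is bounded on all Sobolev and Hölder–Zygmund spaces [14].

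Fix

$$
\alpha=\tfrac12\min(\nu,1),\qquad 0<\varepsilon\le\alpha/32,\qquad \sigma=\nu-2\varepsilon\notin\mathbb N .
$$

Let $B$ be the completion of the real trigonometric polynomials in the norm

$$
\|\theta\|_B=\|\theta\|_{C^\sigma}+\|\theta\|_{H^{\nu-\varepsilon}}+\sup_k\,(1+|k|)^{-2\varepsilon}|\hat\omega_k|,\qquad \omega=\Lambda^{-1}\theta .
$$

This space is separable. Samples of $\mu$ have finite norm even with $\varepsilon/2$ in place of $\varepsilon$, so $\mu(B)=1$. If $\Pi_j$ is the projection onto $2^j\le|k|<2^{j+1}$, then

$$
H_{-3\varepsilon/2}\hookrightarrow B,\qquad \|\Pi_j\omega\|_2\lesssim2^{j(1+\varepsilon)}\|\theta\|_B . \tag{3.2}
$$

Fix $f\in\mathcal F$ and $\theta_0\in B$. For a field $\theta$ on $\mathbb T$, the quantities $u,\psi,Q$ refer to $r\theta$, and we write $v(\theta)=f\circ\psi_\theta$.

By Lemma 2.1, there are a ball $\mathcal O\subset C^\alpha(\mathbb T)$ about $\theta_0$ and a cutoff $\chi=\chi(s_2)\in C_c^\infty(0,1)$ that equals one near the support of $f'\circ\psi_\theta$ for all $\theta\in\mathcal O$. For any $\theta\in C^\alpha(\mathbb T)$, define

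$$
q(\theta)=Q^{-1}E(f'\circ\psi)\,\nabla^\perp E(\chi u),\qquad b(\theta)=e^\theta q(\theta).
$$

For $\theta\in\mathcal O$, equation (2.1) gives $b=\nabla v$ in $D$. After shrinking $\mathcal O$, the maps $v:\mathcal O\to L^2(D)$ and $b:\mathcal O\to C^\alpha(\mathbb T)$ are smooth, with bounded derivatives of every order. This follows from Cauchy estimates for the analytic map in Lemma 2.1 and the smoothness of $f$.

Let $P_j$ be a smooth radial Fourier cutoff to $|k|\le2^{j/4}$ that equals one on half that radius. Choose a ball $V\subset B$ about $\theta_0$ and a large $J_0$ such that $\theta,P_j\theta\in\mathcal O$ for all $\theta\in V$ and $j\ge J_0$. Bounds below are uniform over $V$.

### 3.2. From the flow equation to a paraproduct

Write $T_ag=\sum_i(\mathsf S_{i-1}a)(\mathsf D_ig)$ for Bony's paraproduct. Here $\mathsf D_i$ are smooth dyadic projections and $\mathsf S_i=\sum_{i'<i}\mathsf D_{i'}$. We use these standard facts in the Hölder–Zygmund scale [4], with bounds uniform on bounded sets.

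1. $T_a$ preserves $C^t$ if $a$ is bounded. It maps $C^t$ to $C^{t-\gamma}$ if $a\in C^{-\gamma}$ with $\gamma>0$.
2. If $a,g\in C^\sigma$, then $ag-T_ag-T_ga\in C^{2\sigma}$ and $e^g-T_{e^g}g\in C^{2\sigma}$.
3. If $a,a'\in C^\alpha$, then $T_aT_{a'}-T_{aa'}$ maps $C^t$ to $C^{t+\alpha}$.

The operator $\Delta^{-1}$ on $\mathbb T$ is taken to vanish on constants.

**Lemma 3.2.** *For $\theta\in V$, the function $v(\theta)-r\Delta^{-1}(T_b\cdot\nabla\theta)$ is bounded in $H^{\nu+1+\varepsilon}(D)$.*

*Proof.* The support of $\chi$ avoids the corners, and $u$ is constant on the vertical sides. Local Schauder estimates up to these sides [8, Chapters 6 and 8] bound $u$ in $C^{1+\sigma}$ on that support. By (2.1), the same holds for $\psi$. Thus $\chi u$, $f'\circ\psi$ and $v$ are bounded in $C^{1+\sigma}(\bar D)$. In particular, both $q$ and

$$
\nabla\cdot q=Q^{-1}\nabla E(f'\circ\psi)\cdot\nabla^\perp E(\chi u)
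$$

are bounded in $C^\sigma(\mathbb T)$.

Facts 2 and 3 give, modulo $C^{\sigma+\alpha}$,

$$
b=\kappa q\equiv T_\kappa q+T_qT_\kappa\theta\equiv T_\kappa q+T_b\theta .
$$

The divergence of the last expression is

$$
T_\kappa(\nabla\cdot q)+T_{\nabla\kappa}\cdot q+T_{\nabla\cdot b}\theta+T_b\cdot\nabla\theta .
$$

Since $\nabla\kappa$ and $\nabla\cdot b$ lie in $C^{\alpha-1}$, fact 1 places the first three terms in $C^{\sigma+\alpha-1}$. Hence

$$
\nabla\cdot b-T_b\cdot\nabla\theta\quad\text{is bounded in }C^{\sigma+\alpha-1}(\mathbb T). \tag{3.3}
$$

Applying $\Delta^{-1}$ gives a bound in $C^{\sigma+\alpha+1}\subset H_\varepsilon$.

Finally, $v-r\Delta^{-1}\nabla\cdot b$ is harmonic in $D$ and bounded in $C^{1+\sigma}(\bar D)$. By Lemma B.1, it is bounded in $H^t(D)$ for every $t<\sigma+3/2$. This range includes $\nu+1+\varepsilon$. ∎

### 3.3. From the paraproduct to a rotation

The leading symbol in Lemma 3.2 is $-i\,b\cdot k/|k|^2$. It is purely imaginary, so the displacement is close to an infinitesimal rotation.

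To make this precise, put $L=\nabla\Delta^{-1}$. For a bounded real vector field $\beta$, define

$$
A_j(\beta)g=\tfrac12\Pi_j\{\beta\cdot L\Pi_jg+L\cdot(\beta\,\Pi_jg)\}.
$$

This operator is real and skew-adjoint on $L^2(\mathbb T)$, and $\|A_j(\beta)\|\lesssim2^{-j}\|\beta\|_\infty$.

**Lemma 3.3.** *Let $\theta$ be bounded in $B$ and $\beta$ be bounded in $C^\alpha$. Suppose the real vector fields $\beta_j$ have frequencies at most $2^{j/4}$ and satisfy $\|\beta_j-\beta\|_\infty\lesssim2^{-j\alpha/8}$. For each fixed $J\ge J_0$,*

$$
\Delta^{-1}(T_\beta\cdot\nabla\theta)-\sum_{j\ge J}\Lambda A_j(\beta_j)\omega
$$

*is bounded in $H_\varepsilon$.*

*Proof.* The frequencies of $\theta$ below $2^J$ contribute a bounded trigonometric polynomial. For each $j\ge J$ we make three replacements.

First,

$$
T_\beta\cdot\nabla\Pi_j\theta-\beta_j\cdot\nabla\Pi_j\theta=\sum_{i=j+O(1)}(\mathsf S_{i-1}\beta-\beta_j)\cdot\nabla\mathsf D_i\Pi_j\theta .
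$$

This function has frequencies comparable to $2^j$ and $L^2$ norm $O(2^{j(1-\nu+\varepsilon-\alpha/8)})$. After applying $\Delta^{-1}$, its $H$ norm is $O(2^{j(\varepsilon-\alpha/8)})$.

Second, write $\beta_j=\sum_l\beta_{j,l}e^{il\cdot s}$. The operators

$$
g\mapsto\Lambda^{-1}\Delta^{-1}(\beta_j\cdot\nabla\Lambda g),\qquad g\mapsto\tfrac12\{\beta_j\cdot Lg+L\cdot(\beta_jg)\}
$$

send mode $k$ to mode $k+l$ with respective coefficients

$$
-i\,\frac{\beta_{j,l}\cdot k}{|k+l|^2}\Big(\frac{\lambda_k}{\lambda_{k+l}}\Big)^{1/2},\qquad -\frac i2\,\beta_{j,l}\cdot\Big(\frac k{|k|^2}+\frac{k+l}{|k+l|^2}\Big). \tag{3.4}
$$

For $|k|\asymp2^j$, these differ by $O(2^{-7j/4}|\beta_{j,l}|)$, by (3.1). Cauchy–Schwarz gives $\sum_l|\beta_{j,l}|\lesssim2^{j/4}$. By (3.2), the two images of $\Pi_j\omega$ differ in $L^2$ by $O(2^{j(\varepsilon-1/2)})$.

Third, we insert the outer projection $\Pi_j$. Only input modes within $2^{j/4}$ of the boundary of the annulus are affected. There are $O(2^{5j/4})$ of them, and each has size $O(2^{2\varepsilon j})$ by the definition of $B$. The operator has norm $O(2^{-j})$ on these modes, so the error is $O(2^{j(2\varepsilon-3/8)})$.

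After multiplying the last two errors by $\Lambda$, all three are $O(2^{-2\varepsilon j})$ in $H$ and have frequencies $O(2^j)$. They are therefore summable in $H_\varepsilon$. ∎

Set $b_j(\theta)=P_jb(P_j\theta)$. Since $b$ is bounded and Lipschitz on $\mathcal O$,

$$
\|b_j(\theta)-b(\theta)\|_\infty\lesssim2^{-j\alpha/4}+2^{-j(\sigma-\alpha)/4}\lesssim2^{-j\alpha/8}. \tag{3.5}
$$

For $J\ge J_0$, define

$$
U_J(\theta)=\theta+W_J(\theta),\qquad W_J(\theta)=\sum_{j\ge J}\Lambda\{e^{A_j(b_j(\theta))}-I\}\Pi_j\omega .
$$

**Lemma 3.4.** *The map $U_J:B\to B$ preserves $\mu$. On $V$, the map $W_J$ is smooth into $H_{-3\varepsilon/2}$, and its derivatives of each fixed order are $O(2^{-J\varepsilon/2})$.*

*Proof.* For any $\theta\in B$, the sequence $P_j\theta$ converges in $C^\alpha$, so $b_j(\theta)$ is bounded. By (3.2), the $j$th term of $W_J$ has $H_{-3\varepsilon/2}$ norm $O(2^{-j\varepsilon/2})$. Thus $U_J$ is well defined. On $V$, every derivative of $A_j(b_j(\theta))$, and hence of its exponential, is $O(2^{-j})$. The same estimate then applies to the derivatives of each term.

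The map $U_J$ replaces $\Pi_j\omega$ by $e^{A_j(b_j)}\Pi_j\omega$. This orthogonal matrix depends only on the modes $|k|<2^j$. Conditionally on those modes, the new block is standard Gaussian. All earlier new blocks are functions of those modes, so the new blocks are independent standard Gaussians. ∎

**Lemma 3.5.** *The map $K_J=E(v-rW_J)$ is continuously Fréchet differentiable from a neighbourhood of $\theta_0$ in $B$ into $H$.*

*Proof.* We have $\|(e^{A_j}-I-A_j)\Pi_j\omega\|_2\lesssim2^{j(\varepsilon-1)}$. Together with Lemmas 3.2 and 3.3 and (3.5), this shows that $K_J(V)$ is bounded in $H_\varepsilon$. As a map into $L^2$, $K_J$ is smooth with bounded derivatives of every order.

Let $g$ be the restriction of $\Pi_jK_J$ to a unit-speed segment of fixed length in $V$. In supremum norms of $L^2$-valued functions, the Landau–Kolmogorov inequality gives, for $i=1,2$,

$$
\|g^{(i)}\|\lesssim\|g\|^{1-i/n}\big(\|g\|+\|g^{(n)}\|\big)^{i/n}\lesssim2^{-j(\nu+1+\varepsilon)(1-i/n)} .
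$$

Choose $n$ with $(\nu+1+\varepsilon)(1-2/n)>\nu+1$. On a smaller ball, the dyadic series of $K_J$ and of its first two derivatives then converge uniformly in $H$. For the second derivative we also use polarization. ∎

### 3.4. From the rotation to quasi-invariance

We use Ramer's theorem [12] in the following form. Let $I+K$ be a homeomorphism between open subsets of $B$, with $K$ continuous into $H$. Suppose the derivative $DK$ along $H$ is Hilbert–Schmidt and continuous in that norm, and that $I+DK$ is everywhere invertible on $H$. Then $I+K$ and its inverse send $\mu$-null sets to $\mu$-null sets.

These hypotheses hold whenever $K$ is $C^1$ from $B$ into $H$ and $I+K$ is a $C^1$ diffeomorphism. Indeed, every bounded $M:B\to H$ satisfies

$$
\|M|_H\|_{\rm HS}^2=\mathbb E\|M\theta\|_H^2\le\|M\|^2\,\mathbb E\|\theta\|_B^2 .
$$

Moreover, if $x+DKx\in H$, then $x\in H$, so invertibility on $B$ implies invertibility on $H$.

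*Proof of Theorem 3.1.* Put $\Psi_f(\theta)=\theta+Ev(\theta)$. Near $\theta_0$ we have $Ev=K_{J_0}+ErW_{J_0}$. By Lemmas 3.4 and 3.5 and (3.2), $\Psi_f$ is $C^1$ into $B$ there. Since $\theta_0$ was arbitrary, it is $C^1$ on $B$. Its inverse is $\Psi_{f^-}$, which is also $C^1$. Thus $D\Psi_f(\theta_0)$ is invertible.

Now consider

$$
\Psi=U_J+K_J=\Psi_f+(I-Er)W_J,\qquad\text{which satisfies}\qquad r\circ\Psi=\Phi_f\circ r .
$$

By Lemma 3.4, both $DU_J(\theta_0)$ and $D\Psi(\theta_0)$ are invertible for large $J$. Hence $U_J$ and $\Psi$ are diffeomorphisms on some neighbourhood $V'$ of $\theta_0$. On $U_J(V')$, Ramer's theorem applies to

$$
S=\Psi\circ U_J^{-1}=I+K_J\circ U_J^{-1}.
$$

If $\mu_\nu(N)=0$, then

$$
\{\theta\in V':\Phi_f(r\theta)\in N\}\subset U_J^{-1}\big(S^{-1}(r^{-1}N)\big).
$$

The right side is null by Ramer's theorem and Lemma 3.4. Countably many neighbourhoods $V'$ cover $B$, so $\mu_\nu(\Phi_f^{-1}N)=0$. Applying this conclusion to $f^-$ gives the converse. ∎

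The rotation cannot be omitted, because Ramer's theorem does not apply to $\Phi_f$ itself.

**Proposition 3.6.** *If $f\in\mathcal F$ is not constant, then $f\circ\psi_\theta\notin H^{\nu+1}(D)$ for $\mu_\nu$-almost every $\theta$.*

*Proof.* It suffices to work in $V$. After shrinking $V$, choose $\zeta\in C_c^\infty(D)$ such that $\beta=\zeta b=\zeta\nabla v$ has $L^2$ norm bounded below. Multiplication by $\zeta$ differs from $T_\zeta$ by a smoothing operator. Thus (3.3) and fact 3 give $\zeta\Delta v-T_\beta\cdot\nabla\theta\in C^{\sigma+\alpha-1}$.

Put $\beta_j=P_j\{\zeta b(P_j\theta)\}$ and $A_j=A_j(\beta_j)$. If $v\in H^{\nu+1}(D)$, then Lemma 3.3 implies $\sum_j\|A_j\omega\|_2^2<\infty$.

However, summing the squared coefficients in (3.4) gives $\|A_j\|_{\rm HS}\ge c>0$ for large $j$, while $\|A_j\|\le C2^{-j}$. These two inequalities define an event depending only on the lower modes. Given those modes, $\|A_j\omega\|_2^2$ has mean $\|A_j\|_{\rm HS}^2$ and variance at most $2\|A_j\|^2\|A_j\|_{\rm HS}^2$. The probability that the event occurs and $\|A_j\omega\|_2^2<c^2/2$ is therefore $O(4^{-j})$. By Borel–Cantelli, the series diverges almost everywhere on $V$. ∎

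## 4. Application to rare event estimation

Fix heights $0\le\eta_-<\eta_1<\dots<\eta_n<\eta_+\le1$. The stream tube

$$
\mathcal T=\{s:\psi(0,\eta_-)<\psi(s)<\psi(0,\eta_+)\}
$$

is determined by $u$. We allow the observer to know

$$
\mathcal D=(u,\;Q,\;\theta\,\mathbf 1_{D\setminus\mathcal T}).
$$

**Theorem 4.1.** *Let $\theta\sim\mu_\nu$ with $0<\nu<\infty$. The following hold almost surely.*

1. *The support in $C(\bar D)$ of the conditional law of $\theta$ given $u$ is $\{\theta+f\circ\psi_\theta:f\in C[0,1]\}$.*
2. *The conditional law of $\boldsymbol\tau=(\tau_{\eta_1},\dots,\tau_{\eta_n})$ given $\mathcal D$ is equivalent to Lebesgue measure on $(0,\infty)^n$. The same holds given any fixed measurable function of $\mathcal D$.*

*In particular, for every $\tau_*>0$, both $\mathrm{pr}(\tau<\tau_*\mid Y_m)$ and $\mathrm{pr}(\tau<\tau_*\mid Y_m,Q)$ converge in mean square to limits that lie almost surely in $(0,1)$.*

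*Proof.* The set in part 1 is closed, and it contains the support by Lemma 2.2. Almost every field belongs to the support of the conditional law given its own water table. By Theorem 3.1, this is almost surely also true of $\Phi_f(\theta)$, simultaneously for all $f$ in a countable subset of $\mathcal F$ that is dense in $C[0,1]$. These fields have the same water table as $\theta$, which proves part 1.

For part 2, put $c_i=\psi(0,\eta_i)$. Take disjoint compact intervals $I_i\subset(0,1)$ with rational endpoints. Choose each $h_i$ from a countable $C^1$-dense subset of $C_c^\infty(\operatorname{int}I_i)$. Define

$$
e^{f_t}=1+\sum_it_ih_i'
$$

for $t$ in the open box where the right side is positive. Then $\int e^{f_t}=1$ and $G_{f_t}=\mathrm{id}+\sum_it_ih_i$. In particular, $G_{f_t}$ fixes the endpoints of each $I_i$.

Let $\Omega$ be the event that $I_i\subset(\psi(0,\eta_-),\psi(0,\eta_+))$ and $h_i'(c_i)\ne0$ for every $i$. On $\Omega$, Lemma 2.2 shows that $\Phi_{f_t}$ preserves $\mathcal D$ and changes $\boldsymbol\tau$ to

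$$
\Big(\frac{\tau_{\eta_i}}{1+t_ih_i'(c_i)}\Big)_{i=1}^n. \tag{4.1}
$$

As a function of $t$, this is a diffeomorphism onto an open set.

The countably many events $\Omega$ cover the sample space. For each $\theta$, the images of (4.1) over these choices cover $(0,\infty)^n$. Indeed, a smooth function supported in $I_i$ can have derivative greater than $-1$ everywhere and any prescribed derivative greater than $-1$ at $c_i$. A small change of $t_i$ compensates for approximating it by a member of the countable family.

Let $N$ be a Borel set of pairs $(\mathcal D,\boldsymbol\tau)$, with sections $N_{\mathcal D}$, and let $M=\{\theta:(\mathcal D,\boldsymbol\tau)\in N\}$. We show that $M$ is null if and only if $N_{\mathcal D}$ is almost surely Lebesgue null.

If $M$ is null, so is $\Phi_{f_t}^{-1}M$ for every $t$. By Fubini's theorem, for almost every $\theta\in\Omega$, the vector (4.1) avoids $N_{\mathcal D}$ for almost every $t$. The covering property shows that $N_{\mathcal D}$ is almost surely Lebesgue null.

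Conversely, suppose that $N_{\mathcal D}$ is almost surely Lebesgue null. Then $\Omega\cap\Phi_{f_t}^{-1}M$ is null for almost every $t$. By Theorem 3.1, so is $M\cap\Phi_{f_t}\Omega$. Choose a sequence of such $t$ tending to zero. Since $G_{f_t}^{-1}(c_i)\to c_i$, every $\theta\in\Omega$ eventually belongs to $\Phi_{f_t}\Omega$. Thus $M\cap\Omega$ is null, and hence so is $M$.

The law of $(\mathcal D,\boldsymbol\tau)$ is therefore equivalent to the product of the law of $\mathcal D$ and Lebesgue measure. This equivalence persists when a measurable function is applied to $\mathcal D$, which proves part 2. The last assertion follows from Lemma 2.3. ∎

*Remark 4.2.* For one particle conditioned on $u$ alone, part 2 already follows from the Cameron–Martin theorem applied to constant shifts. That argument is unavailable once $Q$ is known, and it says nothing about ratios of travel times. Theorem 4.1 shows, for example, that all $n!$ orders of arrival retain positive probability given $\mathcal D$, however close the release points are.

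## 5. Example 1: truncated Karhunen–Loève priors

The computations in [5] use a nondegenerate Gaussian prior on the span $\mathcal V_d$ of the first $d$ covariance eigenfunctions. For this prior the conclusion is reversed.

**Theorem 5.1.** *Let $0<\nu\le\infty$ and $d<\infty$. For Lebesgue-almost every $\theta\in\mathcal V_d$, no other element of $\mathcal V_d$ has the same water table. Under the truncated prior,*

$$
\mathrm{pr}(\tau<\tau_*\mid Y_m)\to\mathbf 1\{\tau<\tau_*\}
$$

*in mean square.*

*Proof.* Every $F\in\mathcal V_d$ is the restriction of $\mathsf C*g$ for some $g\in L^2(D)$ extended by zero. This convolution lies in $H^t(\mathbb R^2)$ for some $t>2$, and hence is $C^1$. Define the linear map

$$
M_\theta:\mathcal V_d\to L^2(D),\qquad M_\theta F=\nabla F\cdot\nabla u_\theta .
$$

If $u_{\theta+F}=u_\theta$, then $F$ is constant along streamlines, so $M_\theta F=0$.

At $\theta=0$ we have $M_0F=-\partial_1F$. If this vanishes, then

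$$
0=-\int_Dg\,\partial_1^2F=\frac1{(2\pi)^2}\int_{\mathbb R^2}\xi_1^2\,\hat{\mathsf C}(\xi)\,|\hat g(\xi)|^2\,d\xi ,
$$

so $g=0$. Thus $M_0$ is injective.

By Lemma 2.1, $\det(M_\theta^*M_\theta)$ is real analytic on $\mathcal V_d$. It is nonzero at the origin, and hence almost everywhere. An injective Borel map between standard Borel spaces has a Borel inverse on its image. Therefore $\theta$ is almost surely a measurable function of $u$, and Lemma 2.3 applies. ∎

## 6. Example 2: the Gaussian covariance

Infinite dimension alone does not preserve the uncertainty. For analytic fields, a single corner rules out all nonconstant rescalings.

**Lemma 6.1.** *Suppose $\theta$ and $\tilde\theta$ are real analytic near $\bar D$ and $\partial_1\partial_2\theta(0)\ne0$. If $u_{\tilde\theta}=u_\theta$, then $\tilde\theta-\theta$ is constant.*

*Proof.* Let $F$ be $\tilde\theta-\theta$ minus its value at the origin. Then $F=f\circ\psi$ with $f(0)=0$. Suppose $F\not\equiv0$. Every streamline meets the left side, so the analytic function $F(0,\cdot)$ vanishes at zero to some finite order $n\ge1$.

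By Lemma 2.1, $\psi\asymp s_2$. Hence $|f(c)|\asymp c^n$ for small $c$, and $|F|\asymp s_2^n$ near the corner in $\bar D$. It follows that $F/s_2^n$ is analytic and nonzero at the origin. Thus

$$
Z=s_2\,|F/s_2^n|^{1/n}
$$

is analytic there, is constant along streamlines, and has $\partial_2Z(0)>0$.

Near the corner in $D$, we can locally write $\psi=g(Z)$ with $g'\ne0$. The equation $\Delta\psi=\nabla\theta\cdot\nabla\psi$ becomes

$$
M:=\frac{\Delta Z-\nabla\theta\cdot\nabla Z}{|\nabla Z|^2}=-\frac{g''(Z)}{g'(Z)} .
$$

Hence $\nabla M$ is parallel to $\nabla Z$, and by continuity $\partial_1M(0)=0$.

On the bottom, $Z=0$. On the left side, $\partial_1Z=0$, because $\partial_1\psi=0$ there. So $\partial_1Z$, $\partial_1^2Z$, $\partial_1^3Z$, $\partial_1\partial_2Z$ and $\partial_1\partial_2^2Z$ all vanish at the origin. Differentiating the definition of $M$ now gives

$$
\partial_1M(0)=-\frac{\partial_1\partial_2\theta(0)}{\partial_2Z(0)}\ne0,
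$$

a contradiction. ∎

**Theorem 6.2.** *Under $\mu_\infty$, the field $\theta$ is almost surely a measurable function of $u$. Consequently, $\mathrm{pr}(\tau<\tau_*\mid Y_m)\to\mathbf 1\{\tau<\tau_*\}$ in mean square.*

*Proof.* With independent standard normal coefficients $X_{ij}$, the field has the representation

$$
\theta(s)=e^{-|s|^2/2\ell^2}\sum_{i,j\ge0}X_{ij}\frac{s_1^is_2^j}{\ell^{i+j}\sqrt{i!\,j!}} .
$$

Almost surely, it is analytic on $\mathbb R^2$ and $\partial_1\partial_2\theta(0)=X_{11}/\ell^2\ne0$. The stationary Gaussian sequence $\theta(k,0)$ has summable covariances, so $N^{-1}\sum_{k\le N}\theta(k,0)\to0$ almost surely.

Take two fields with these three properties and the same water table. By Lemma 6.1 and analytic continuation, they differ by a constant on $\mathbb R^2$. Their averages show that the constant is zero. We conclude as in Theorem 5.1. ∎

*Remark 6.3.* The corner calculation also shows that Theorem 3.1 needs some endpoint condition on $f$. Let $3<\nu<\infty$, and let $f$ be smooth with $f'(0)\ne0$. If $\theta$ and $\theta+f\circ\psi$ were both $C^3$, the calculation would apply to $Z=f\circ\psi-f(0)$ and force $\partial_1\partial_2\theta(0)=0$. Since $\mu_\nu$ is carried by $C^3(\bar D)$, its image under this transformation is singular with respect to it.

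## 7. Future work

The results are qualitative. They do not say how fast $d$ must grow with $m$ for a truncated computation to recover the limiting risk of the full Matérn prior. Theorems 4.1 and 5.1 show that no fixed $d$ preserves the limiting uncertainty. Bounds on the Radon–Nikodym derivative in Theorem 3.1 could quantify this, and could also give the tail of the limiting risk as $\tau_*\to0$.

For sampling, Lemma 2.2 updates the breakthrough time under $\Phi_f$ without a new flow solve and without changing the likelihood. These transformations may therefore be useful within importance distributions for rare events. Nonconstant Dirichlet data and three-dimensional flow are not covered here. In three dimensions the streamline labels solve a transport equation, so the elliptic argument of Lemma 3.2 does not apply.

## Appendix A. Periodic extension of the prior

Let $\varphi$ be smooth and even, equal to one on $[-1,1]^2$, and supported in $(-2,2)^2$. For $R\ge1$, periodize $\mathsf C(s)\varphi(s/R)$ with period $4R$. The result agrees with $\mathsf C$ on $\bar D-\bar D$. The eigenvalues of its convolution operator are

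$$
\lambda_k=(2\pi)^{-2}\int\hat{\mathsf C}(k-\xi/R)\,\hat\varphi(\xi)\,d\xi .
$$

The mean value theorem gives

$$
|\hat{\mathsf C}(k-z)-\hat{\mathsf C}(k)|\lesssim\frac{|z|(1+|z|)^{2\nu+3}}{1+|k|}\,\hat{\mathsf C}(k).
$$

Since $\hat\varphi$ decays rapidly and has integral $(2\pi)^2$, we obtain

$$
\lambda_k=\hat{\mathsf C}(k)\big[1+O\{R^{-1}(1+|k|)^{-1}\}\big].
$$

Taking $R$ large proves (3.1). ∎

## Appendix B. Sobolev regularity of harmonic functions

The following estimate is a simple case of the theory in [10].

**Lemma B.1.** *Let $\gamma>0$ be noninteger. If $z\in C^\gamma(\bar D)$ is harmonic in $D$, then $\|z\|_{H^t(D)}\lesssim\|z\|_{C^\gamma}$ for every $t<\gamma+1/2$.*

*Proof.* Assume $\|z\|_{C^\gamma}=1$ and $t>\gamma$, and centre $D$ at the origin. Interior estimates, applied to the derivatives of order $\lfloor\gamma\rfloor$ minus their values at a point, give

$$
|\nabla^nz|\lesssim\operatorname{dist}(\cdot,\partial D)^{\gamma-n},\qquad n>\gamma .
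$$

Put $z_\rho(s)=z((1-\rho)s)$ for $0<\rho\le1/2$. Integrating these bounds gives

$$
\|\partial_\rho^2z_\rho\|_{H^n(D)}\lesssim\rho^{\gamma-n-3/2}
$$

for nonnegative integers $n>\gamma-3/2$. By interpolation, the same holds with $t$ in place of $n$. In Taylor's formula

$$
z=z_{1/2}-\tfrac12\partial_\rho z_\rho|_{\rho=1/2}+\int_0^{1/2}\rho\,\partial_\rho^2z_\rho\,d\rho,
$$

the first two terms are smooth and bounded in $H^t$. The integrand has $H^t$ norm $O(\rho^{\gamma-t-1/2})$, which is integrable. ∎

## References

[1] G. Alessandrini and V. Nesi, *Univalent σ-harmonic mappings*, Arch. Ration. Mech. Anal., 158 (2001), pp. 155–171.

[2] K. Astala, A. Clop, D. Faraco, J. Jääskeläinen, and A. Koski, *Nonlinear Beltrami operators, Schauder estimates and bounds for the Jacobian*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 34 (2017), pp. 1543–1559.

[3] M. Bachmayr, A. Cohen, and G. Migliorati, *Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients*, J. Fourier Anal. Appl., 24 (2018), pp. 621–649.

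[4] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup., 14 (1981), pp. 209–246.

[5] T. Cui, S. Dolgov, and R. Scheichl, *Deep importance sampling using tensor trains with application to a priori and a posteriori rare events*, arXiv:2209.01941 (2022).

[6] J. L. Doob, *Application of the theory of martingales*, in Le Calcul des Probabilités et ses Applications, CNRS, 1949, pp. 23–27.

[7] B. K. Driver, *A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold*, J. Funct. Anal., 110 (1992), pp. 272–376.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[9] M. Giordano and R. Nickl, *Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem*, Inverse Problems, 36 (2020), 085001.

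[10] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[11] R. W. Nelson, *In-place measurement of permeability in heterogeneous media: 1. Theory of a proposed method*, J. Geophys. Res., 65 (1960), pp. 1753–1758.

[12] R. Ramer, *On nonlinear transformations of Gaussian measures*, J. Funct. Anal., 15 (1974), pp. 166–187.

[13] G. R. Richter, *An inverse problem for the steady state diffusion equation*, SIAM J. Appl. Math., 41 (1981), pp. 210–221.

[14] V. S. Rychkov, *On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains*, J. London Math. Soc., 60 (1999), pp. 237–257.

[15] A. Siahkoohi and S. Alemohammad, *Priors learned from legacy reconstructions inherit undetectable overconfidence*, arXiv:2607.21721 (2026).

[16] A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer., 19 (2010), pp. 451–559.

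[17] N. Tzvetkov, *Quasiinvariant Gaussian measures for one-dimensional Hamiltonian partial differential equations*, Forum Math. Sigma, 3 (2015), e28.

[18] A. S. Üstünel and M. Zakai, *Random rotations of the Wiener path*, Probab. Theory Related Fields, 103 (1995), pp. 409–429.

[19] S. J. Vollmer, *Posterior consistency for Bayesian inverse problems through stability and regression results*, Inverse Problems, 29 (2013), 125011.
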